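# The Worst Noise for Multi-Armed Bandits with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-armed bandits under $\epsilon$-local differential privacy (LDP) when all arms share one unknown additive noise distribution. Ren, Zhou, Liu and Shroff handled this model by passing each reward through a Sigmoid. We ask what should replace the Sigmoid, and which noise is then the hardest. We give a parameter-free algorithm that learns a step function. For every $\epsilon$, its asymptotic regret is exactly optimal for each log-concave noise. Its number of pulls of each suboptimal arm is also exactly minimax over every norm ball of noises, outside a countable set of gaps. For $\epsilon\le\log 2$, we prove that one step suffices and that, for small gaps, a single noise shape is the worst under every norm constraint. This shape is a truncated cosine, and it gives the minimax constant in closed form. Both statements fail for every $\epsilon>\log2$.

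## 1 Introduction

### 1.1 Background and motivation

In an LDP bandit, a curator on the user's device randomizes each reward before the agent sees it. The usual curators need bounded inputs. Ren et al. [1] noticed that unbounded rewards can be handled when the arms differ only by a shift, because a bounded increasing function then keeps the arms in order. They used the Sigmoid. For means in $[0,1]$ and unit sub-Gaussian noise, the leading term of their regret bound is
$$\frac{8}{c_s^2}\Big(\frac{e^\epsilon+1}{e^\epsilon-1}\Big)^2\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a},\qquad c_s=0.0765/e. \tag{1}$$
Their lower bound concerns Bernoulli arms, which are not shifts of one another, so it does not cover this model.

The constant $c_s$ comes from a game in which the designer picks a function and nature picks a noise. We solve this game, allowing the designer to use any private mechanism.

Without privacy, the least informative noise depends on how its size is measured. It is Gaussian under a variance constraint and has a $\cos^2$ density under a range constraint [11, 12]. We will see that this dependence disappears when $\epsilon\le\log2$.

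### 1.2 Problem formulation

**Bandit model.** There are $n\ge2$ arms with unknown locations $\mu=(\mu_1,\dots,\mu_n)\in\mathbb R^n$. A pull of arm $a$ gives the reward $\mu_a+Z$, where $Z$ is drawn afresh from an unknown law $F$ common to all arms. Nothing is assumed about $F$ unless stated. We use the same letter for a law and its distribution function, and set $F_\Delta(x):=F(x-\Delta)$. The gap of arm $a$ is $\Delta_a:=\max_b\mu_b-\mu_a$.

**Regret minimization.** Let $N_a^T$ count the pulls of arm $a$ in the first $T$ rounds. The horizon $T$ is unknown, and the regret is $R(T):=\sum_a\Delta_a\mathbb E N_a^T$. A policy is *consistent for $F$* if, under the noise $F$, it has $R(T)=o(T^\alpha)$ for all $\alpha>0$ and all $\mu$.

**Local differential privacy.** A randomized map $M$ on $\mathbb R$ is $\epsilon$-DP if $\mathbb P\{M(r)\in E\}\le e^\epsilon\,\mathbb P\{M(r')\in E\}$ for all $r,r'$ and all measurable $E$.

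**Definition 1 (LDP policy).** In each round, an $\epsilon$-LDP policy uses the past responses to choose an arm and an $\epsilon$-DP mechanism. It observes only the output of that mechanism on the reward.

In [1] the mechanism is the same in all rounds. We let it change, as in [4], so our lower bounds apply to both models. Throughout,
$$\kappa:=e^\epsilon-1,\qquad \tau:=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad \theta:=\arcsin\tau .$$

### 1.3 Related work

LDP bandits were studied for Bernoulli rewards in [2], for bounded rewards in [1, 3], and for heavy-tailed rewards in [4]. We know of no earlier result that identifies the optimal constant for a common unknown noise.

For testing between two known laws, Kairouz et al. [5] proved that a binary mechanism is optimal when $\epsilon$ is below a threshold that depends on the two laws. Ghazi et al. [6] proved that, on finite alphabets and for all $\epsilon$, it is optimal to apply randomized response to a partition into likelihood-ratio blocks. Our Lemma 8 is a version of their theorem for real inputs. Our Theorem 2 adds that two blocks suffice for the KL-divergence of *every* pair when $\epsilon\le\log 2$.

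For a known parametric family, Steinberger [7] attains the maximal private Fisher information by choosing the mechanism from a pilot sample. At high privacy, the optimality of binary mechanisms was shown for the Gaussian in [8] and studied for regular families in [9]. Park et al. [10] found the minimax unbiased mechanism for bounded data when $\epsilon\le0.712$. These works do not minimize information over the noise of a location model, which is the viewpoint of Huber [11].

We borrow several tools. The arcsine change of variable has been used to design one-bit quantizers [13]. The recursion in Lemma 10 and the covering step in Theorem 6 adapt arguments developed for designing privacy noise [14, 15]. The change of measure follows Lai and Robbins [16]. Setting an arm aside while the evidence against it exceeds the time scale is in the spirit of [18].

### 1.4 Main results

- We give one algorithm with logarithmic regret for every noise and all locations. For every $\epsilon$, it matches our lower bounds including the constant (Theorems 1 and 5).
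- We prove that one-bit responses are optimal for all noises if and only if $\epsilon\le\log2$ (Theorem 2).
- For $\epsilon\le\log2$ and small gaps, we prove that a truncated cosine is the worst noise under every norm constraint (Corollary 7). For variance at most $\sigma^2$, the minimax coefficient of $\log T$ is
$$\frac{2\sigma^2}{\theta^2+2\theta\cot\theta-2}\sum_{a:\Delta_a>0}\frac{1+O(\Delta_a/\sigma)}{\Delta_a}.$$
For $\epsilon>\log 2$, the minimax coefficient is strictly smaller than this formula.

## 2 Lower bound

We first define the functions that replace the Sigmoid. All proofs are in the supplementary material.

**Definition 2 (Step test).** A step test $s$ consists of thresholds $-\infty=x_0\le x_1\le\dots\le x_k=\infty$ and scores $v_1>\dots>v_k>0$, where $k\geq1$. Its cells are $B_j=(x_{j-1},x_j]\cap\mathbb R$, and its mechanism is
$$\mathbb P\{M_s(r)=v_j\}=\frac{1+\kappa\mathbf 1\{r\in B_j\}}{k+\kappa}. \tag{2}$$

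For $X\sim P$ and $X'\sim Q$, let
$$K(P,Q):=\sup_s\big\{\mathbb E\log M_s(X)-\log\mathbb E M_s(X')\big\},\qquad K^*(P,Q):=\sup_M D_{\rm KL}\big(M(X)\,\|\,M(X')\big).$$
The first supremum is over step tests and the second is over all $\epsilon$-DP mechanisms. The Donsker–Varadhan inequality gives $K\le K^*\le\epsilon$. We write $K_F(\Delta):=K(F,F_\Delta)$ and $K_F^*(\Delta):=K^*(F,F_\Delta)$. The function $K_F$ is nondecreasing, by Lemma 4 below.

Let $\mathrm{kl}$ be the KL-divergence between Bernoulli laws. One threshold, with likelihood ratios as scores, gives for $\Delta>0$
$$K_F(\Delta)\ \ge\ K_F^1(\Delta):=\sup_x\ \mathrm{kl}\Big(\frac{1+\kappa F(x)}{2+\kappa},\frac{1+\kappa F(x-\Delta)}{2+\kappa}\Big)>0. \tag{3}$$

A law $G$ is *more peaked* than $F$ if $G\ge F$ on $[0,\infty)$ and $G\le F$ on $(-\infty,0)$. A class $\mathcal F$ is *solid* if it contains every law that is more peaked than one of its members. Upper bounds on the moments, tails or range of $|Z|$ define solid classes. Put $K_{\mathcal F}(\Delta):=\inf_{F\in\mathcal F}K_F(\Delta)$.

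**Theorem 1 (Lower bound).** *Fix $\epsilon>0$, the locations $\mu$, and a suboptimal arm $a$.*

*(a) If $F$ has a log-concave density, every $\epsilon$-LDP policy that is consistent for $F$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb EN_a^T}{\log T}\ge\frac1{K_F(\Delta_a)}.$$

*(b) If $\mathcal F$ is solid, every $\epsilon$-LDP policy that is consistent for all $F\in\mathcal F$ satisfies*
$$\sup_{F\in\mathcal F}\ \liminf_{T\to\infty}\frac{\mathbb EN_a^T}{\log T}\ge\lim_{\Delta\downarrow\Delta_a}\frac1{K_{\mathcal F}(\Delta)}.$$

At high privacy, these quantities become explicit.

**Theorem 2 (One step suffices exactly up to $\log 2$).** *Let $\epsilon\le\log2$. For all laws $P,Q$ on $\mathbb R$,*
$$K^*(P,Q)=\sup_{C\text{ Borel}}\mathrm{kl}\Big(\frac{1+\kappa P(C)}{2+\kappa},\frac{1+\kappa Q(C)}{2+\kappa}\Big),$$
*and $K_F(\Delta)=K_F^1(\Delta)$ for all $F$ and $\Delta>0$. For every $\epsilon>\log2$, there are a log-concave $F$ and a $\Delta>0$ with $K_F(\Delta)>K_F^1(\Delta)$.*

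Let $\xi$ be the *truncated cosine* variable, whose density is
$$\frac{\cos x}{2\tau}\,\mathbf 1\{|x|\le\theta\}.$$

By a *norm* we mean a norm on random variables, allowed to be infinite, that depends only on the law of $|Z|$, is monotone in $|Z|$, and has $\|1\|=1$. Examples are the $L^p$ norms for $1\le p\le\infty$ and the sub-Gaussian norm $\inf\{c>0:\mathbb Ee^{Z^2/c^2}\le e\}$. Given a norm and $\sigma>0$, set
$$\rho:=\|\xi\|,\qquad \eta_a:=\exp\big(\rho\Delta_a\tan\theta/\sigma\big).$$

**Corollary 3.** *Let $\epsilon\le\log2$ and let the noise be $\sigma\xi/\rho$, which has norm $\sigma$. Every $\epsilon$-LDP policy that is consistent for this noise satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{a:\Delta_a>0}\frac{2\sigma^2}{\rho^2\Delta_a\eta_a}.$$

## 3 Algorithms and upper bounds

### 3.1 A mechanism for arbitrary noise

> **Curator 1: Convert-to-Steps$(\epsilon,s)$ (CTS)**
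>
> **On receiving** a reward $r$: **return** a sample of $M_s(r)$, as defined in (2).

**Lemma 4.** *CTS is $\epsilon$-DP on $\mathbb R$, and $r\mapsto\mathbb EM_s(r)$ is nonincreasing.*

We use two components of [1] as subroutines. Their curator CTB-S returns a Bernoulli sample with mean $\big(1+\kappa/(1+e^{-r})\big)/(2+\kappa)$ and is $\epsilon$-DP. Their agent LDP-UCB-BS runs UCB1 [17] on these bits. Neither will contribute to the leading term of the regret.

Enumerate the step tests with rational scores, rational or infinite thresholds, and $v_k=1$, starting with the test that has $k=1$. Let $\mathcal S_i$ consist of those among the first $\lfloor i^{1/8}\rfloor$ whose scores are at most $i^{1/8}$. For arms $a,b$, put
$$J_s(a,b):=\mathbb E\log M_s(\mu_a+Z)-\log\mathbb EM_s(\mu_b+Z).$$

The agent keeps a number $W_a$ that measures the evidence against arm $a$. In each stage, it exploits without that arm for at most $W_a$ rounds.

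> **Agent 1: LDP-TE$(\epsilon)$ (test, then exploit)**
>
> Set $W_a\gets1$ for all arms. For stages $i=1,2,\dots$:
>
> 1. **Pilot.** Pull each arm $\lceil\sqrt i\rceil$ times through CTB-S, and $\lceil\sqrt i\rceil$ times through CTS$(\epsilon,s)$ for each $s\in\mathcal S_i$. Let $b$ have the largest CTB-S average. Let $\mathcal A$ be the set of arms whose CTB-S average is within $i^{-1/8}$ of that of $b$. Define $\hat J_s$ by replacing the expectations in $J_s$ with this stage's averages.
> 2. **Test.** For $a\in\mathcal A$, set $\Lambda_a\gets0$. For each $a\notin\mathcal A$:
>    - choose $s\in\mathcal S_i$ maximizing $\hat J_s(a,b)$, and set $m_a\gets\lceil i/\max\{\hat J_s(a,b),1/i\}\rceil$;
>    - through CTS$(\epsilon,s)$, collect new responses $Y_1,\dots,Y_{m_a}$ from $a$, and $im_a$ new responses from $b$ with average $\bar Y$;
>    - set $\Lambda_a\gets(\bar Y+i^{-1/4})^{-m_a}\prod_lY_l$.
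> 3. **Update.** Set $W_a\gets W_a(1+\Lambda_a)/4$ for all arms.
> 4. **Exploit.** Run a new copy of LDP-UCB-BS on $\mathcal A$ for $\lfloor\min\{e^{i^2},\min_{a\notin\mathcal A}W_a\}\rfloor$ rounds.

**Theorem 5.** *LDP-TE is $\epsilon$-LDP. For every $\epsilon>0$, every law $F$, every $\mu\in\mathbb R^n$ and every suboptimal arm $a$,*
$$\limsup_{T\to\infty}\frac{\mathbb EN_a^T}{\log T}\le\frac1{K_F(\Delta_a)}.$$

**Remark.** i) By Theorem 1(a), LDP-TE has the optimal regret constant for every log-concave noise, even against policies that know the noise. ii) By Theorem 1(b), it is exactly minimax for each arm over every solid class, unless $\Delta_a$ is one of the countably many jumps of $K_{\mathcal F}$. When all positive gaps are equal, this is also the exact minimax regret constant. iii) The result needs no moment assumption and no bound on the locations. iv) Unlike the bound in [1], it is asymptotic, and its lower-order term depends on the instance.

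### 3.2 Noise with a bounded norm

The agent is told neither the norm nor $\sigma$, so the next bound holds for all norms at once.

**Theorem 6.** *Suppose that $\|Z\|\le\sigma$.*

*(a) For every $\epsilon>0$, LDP-TE satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a:\Delta_a>0}\frac{2(\sigma+\Delta_a/2)^2}{\rho^2\Delta_a}\min\{2,\eta_a\}.$$

*(b) Let $\epsilon>\log2$ and let the norm be $L^p$, $1\le p\le\infty$. There is $c=c(\epsilon,p)>0$ such that $K_F(\Delta)\ge(1+c)\rho^2\Delta^2/(2\sigma^2)$ whenever $0<\Delta\le c\sigma$.*

Define the minimax coefficient
$$c^*(\sigma,\mu):=\inf_{\text{policies}}\ \sup_{\|Z\|\le\sigma}\ \limsup_{T\to\infty}\frac{R(T)}{\log T},$$
where the infimum is over $\epsilon$-LDP policies that are consistent for all noises of norm at most $\sigma$. Corollary 3 and Theorems 5 and 6 combine to give the following.

**Corollary 7 (The worst noise).** *Let $\epsilon\le\log2$, and let all gaps be at most $\sigma$. For every norm,*
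$$c^*(\sigma,\mu)=\frac{2\sigma^2}{\|\xi\|^2}\sum_{a:\Delta_a>0}\frac{1+O(\Delta_a/\sigma)}{\Delta_a},$$
*where the implied constant is absolute. The lower bound already holds for the single noise $\sigma\xi/\|\xi\|$.*

*If $\epsilon>\log2$, the norm is $L^p$, and all gaps are at most $c\sigma$, then $c^*(\sigma,\mu)\le\frac{2\sigma^2}{(1+c)\|\xi\|^2}\sum_{a:\Delta_a>0}\frac1{\Delta_a}$.*

**Remark.** i) Direct integration gives
$$\|\xi\|_1=\theta-\tan(\theta/2),\qquad\|\xi\|_2^2=\theta^2+2\theta\cot\theta-2,\qquad\|\xi\|_\infty=\theta.$$
The $L^2$ case covers a variance constraint, since the mean of $Z$ can be absorbed into $\mu$. ii) For small gaps, the truncated cosine makes all thresholds inside its support equally informative. Above $\log2$, two thresholds placed near the ends of the support beat every single threshold.

## 4 Numerical results

The table evaluates formulas and involves no simulation. It lists the small-gap coefficient of $\sum_a\log T/\Delta_a$ for noise of variance one. The last two columns are optimal constants. The uniform column follows from Theorems 1, 2 and 5 and Lemma 11.

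| $\epsilon$ | Sigmoid bound (1) | Worst noise, $2/\Vert\xi\Vert_2^2$ | Uniform noise, $6(1-\tau^2)/\tau^2$ |
|---|---|---|---|
| $0.2$ | $1.0\times10^6$ | $602.8$ | $598.0$ |
| $0.5$ | $1.7\times10^5$ | $98.8$ | $94.0$ |
| $\log2$ | $9.1\times10^4$ | $52.8$ | $48.0$ |

The worst-case constant is about 1700 times smaller than the guarantee (1), and it holds for a larger class of noises. The guarantee (1), however, is valid for finite $T$ and uses a fixed curator.

## 5 Conclusion

For LDP bandits with a common unknown noise, a learned step function is an asymptotically optimal replacement for the Sigmoid at every privacy level. Up to $\epsilon=\log2$, one step is enough, and the truncated cosine is the worst noise at small gaps for every norm. Above $\log2$, Theorems 1 and 5 still characterize the minimax constant, but we have no closed form for it.

# Supplementary material

## A Proofs

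### A.1 Lemmas on step tests

For a Borel partition $B=(B_1,\dots,B_k)$ of $\mathbb R$, with empty cells allowed, and scores $v_1>\dots>v_k>0$, define
$$\Phi_{P,Q}(B,v):=\frac1{k+\kappa}\sum_{j}\Big[(1+\kappa P(B_j))\log v_j-(1+\kappa Q(B_j))(v_j-1)\Big].$$
This equals $\mathbb E\log M(X)-\mathbb EM(X')+1$ for the mechanism (2) built on $B$. Since $\log y\le y-1$, it is at most the KL-divergence between the two output laws of that mechanism. Optimizing a common factor in the scores shows that $K(P,Q)$ is the supremum of $\Phi_{P,Q}$ over step tests.

**Lemma 8 (after [6]).** $K^*(P,Q)=\sup_{B,v}\Phi_{P,Q}(B,v)$.

*Proof.* Only "$\le$" remains. The KL-divergence is the supremum over finite quantizations of the output. So we may take $M$ with finitely many outputs $y$, each having $m_y:=\inf_r\mathbb P\{M(r)=y\}>0$. Let $V(y)$ be the likelihood ratio of $M(X)$ to $M(X')$.

Put $\ell=\sum_ym_y$ and $\omega=(1-\ell)/\kappa$. If $\omega=0$, the divergence is zero. Otherwise, lay the outputs along $[0,\ell)$ in order of decreasing $V$, giving $y$ a segment of length $m_y$. By privacy, $M(r)$ then corresponds to a density $1+\kappa\chi_r(t)$ with $0\le\chi_r\le1$ and $\int\chi_r=\omega$.

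Let $f_P,f_Q$ be densities with respect to $\nu=P+Q$, and let $h_r(t)=f_P(r)\log V(t)-f_Q(r)(V(t)-1)$. The divergence equals
$$\int\!\!\int_0^\ell h_r(t)\,(1+\kappa\chi_r(t))\,dt\,\nu(dr).$$
The function $h_r$ is unimodal, being a concave function of the monotone $V$. Hence the inner integral does not decrease when $\chi_r$ is replaced by the indicator of the best window $[t_r,t_r+\omega)\subset[0,\ell)$. We take the leftmost best window, which is measurable in $r$.

For $u\in[0,\omega)$, the grid $u+\omega\mathbb Z$ has some number $k_u$ of points in $[0,\ell)$, and exactly one point in each window. Partition the inputs $r$ according to this point, and use the values of $V$ on the grid as scores. Call the result $(B^u,v^u)$. By Fubini's theorem, the divergence is at most
$$\int_0^\omega(k_u+\kappa)\,\Phi_{P,Q}(B^u,v^u)\,du.$$
The weights integrate to $\ell+\kappa\omega=1$, and ties among scores can be removed by continuity. ∎

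Now put $C_j=B_1\cup\dots\cup B_j$, $w_j=\log(v_j/v_{j+1})$ and $\lambda_j=(v_j-v_{j+1})/w_j$. Then $w_j>0$ and $\lambda_j\in(v_{j+1},v_j)$, so the $\lambda_j$ decrease. Summation by parts gives
$$\Phi_{P,Q}(B,v)=c(v)+\frac\kappa{k+\kappa}\sum_{j<k}w_j\big[P(C_j)-\lambda_jQ(C_j)\big], \tag{4}$$
where $c(v)$ does not depend on $P$, $Q$ or $B$.

**Threshold selection.** Let $\mathcal X\subset[-\infty,\infty]$ be finite and contain $\pm\infty$. For $1\le j<k$, let $x_j$ be the smallest maximizer of $P(x)-\lambda_jQ(x)$ on $\mathcal X$. These thresholds are in order. Indeed, $x_{j+1}<x_j$ would give
$$P(x_j)-P(x_{j+1})>\lambda_j\big(Q(x_j)-Q(x_{j+1})\big)\ge\lambda_{j+1}\big(Q(x_j)-Q(x_{j+1})\big),$$
contradicting the choice of $x_{j+1}$. So they define a step test.

For $\lambda\ge0$, let
$$H_{P,Q}(\lambda):=\sup_x[P(x)-\lambda Q(x)],\qquad H^*_{P,Q}(\lambda):=\sup_{C\text{ Borel}}[P(C)-\lambda Q(C)].$$

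**Lemma 9.** *If $H^*_{P',Q'}\le H_{P,Q}$ on $(0,\infty)$, then $K^*(P',Q')\le K(P,Q)$.*

*Proof.* Fix $(B,v)$. Apply threshold selection for $(P,Q)$, with a set $\mathcal X$ that contains a near-maximizer for each $H_{P,Q}(\lambda_j)$. By (4), the resulting step test has $\Phi_{P,Q}$ at least $\Phi_{P',Q'}(B,v)$, up to an arbitrarily small error. Now use Lemma 8. ∎

### A.2 Proof of Theorem 1

The key step turns any noise into a more peaked one, on which no mechanism does better than step tests did on the original.

**Lemma 10.** *For every $F$ and $\Delta>0$, there is a law $G$, more peaked than $F$, with $K_G^*(\Delta)\le K_F(\Delta)$.*

*Proof.* Write $H=H_{F,F_\Delta}$. Then $H(0)=1$ and $H(\lambda)\ge\max\{0,1-\lambda\}$. On $[0,1]$ define
$$g(u):=\inf_{\lambda\ge0}[H(\lambda)+\lambda u].$$
This function is concave, nondecreasing and upper semicontinuous, hence continuous. It takes values in $[0,1]$ and has $g(1)=1$, so it increases strictly until it reaches $1$. Therefore $g^-(z):=\min\{u:g(u)\ge z\}$ is also continuous and nondecreasing. The definition of $H$ gives
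$$F(x)\le g(F(x-\Delta)),\qquad g^-(F(x+\Delta))\le F(x). \tag{5}$$

Define $G$ recursively by
$$G(x)=\begin{cases}F(x),&-\Delta\le x<0,\\ g(G(x-\Delta)),&x\ge0,\\ g^-(G(x+\Delta)),&x<-\Delta.\end{cases}$$
By (5) and induction, $G\ge F$ on $[0,\infty)$ and $G\le F$ on $(-\infty,0)$. In particular, $G$ has limits $0$ and $1$, and it has no downward jump at $-\Delta$ or at $0$. It is thus nondecreasing on $[-2\Delta,\Delta)$, and the recursion extends this to $\mathbb R$. Right-continuity is inherited from $F$. So $G$ is a distribution function more peaked than $F$.

Let $\Gamma$ be the segment from $(0,0)$ to $(0,g(0))$, followed by the graph of $g$. The point $(G(x-\Delta),G(x))$ lies on $\Gamma$ and moves forward along it as $x$ grows. By concavity, the function $(u,z)\mapsto z-\lambda u$ is unimodal along $\Gamma$. It is at most $H(\lambda)$ there.

Hence the signed measure $G-\lambda G_\Delta$ has a unimodal distribution function bounded by $H(\lambda)$. It is nonnegative to the left of some point and nonpositive to the right, so its largest value is taken on a half-line. This gives $H^*_{G,G_\Delta}\le H$, and Lemma 9 applies. ∎

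**Change of measure.** Let the policy be consistent for a noise $G$, and let $\Delta>\Delta_a$. Raising $\mu_a$ by $\Delta$ makes $a$ the unique optimal arm. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds before and after this change.

The chain rule gives $D_{\rm KL}(\mathbb P\|\mathbb P')\le K_G^*(\Delta)\,\mathbb EN_a^T$. The Bretagnolle–Huber inequality then gives
$$\tfrac12\exp\big(-K_G^*(\Delta)\,\mathbb EN_a^T\big)\le\mathbb P\{N_a^T>T/2\}+\mathbb P'\{N_a^T\le T/2\}.$$
By consistency, the right side is $o(T^{\alpha-1})$ for every $\alpha>0$. Therefore
$$\liminf_{T\to\infty}\frac{\mathbb EN_a^T}{\log T}\ge\frac1{K_G^*(\Delta)}\qquad\text{for all }\Delta>\Delta_a. \tag{6}$$

**Part (a).** For a log-concave density $f$, the function $f(x)-\lambda f(x-\Delta)$ changes sign at most once, from positive to negative. So $H^*_{F,F_\Delta}=H_{F,F_\Delta}$, and Lemma 9 gives $K_F^*=K_F$.

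Under an $\epsilon$-DP mechanism, inputs with laws $Q$ and $Q'$ produce output laws whose likelihood ratio, in either direction, is at most $1+\kappa\,\mathrm{TV}(Q,Q')$. Thus $|K^*(P,Q)-K^*(P,Q')|\le\kappa\,\mathrm{TV}(Q,Q')$. Since $F$ has a density, $K_F^*$ is continuous. Take $G=F$ in (6) and let $\Delta\downarrow\Delta_a$.

**Part (b).** For $F\in\mathcal F$ and $\Delta>\Delta_a$, the law $G$ of Lemma 10 belongs to $\mathcal F$. Under $G$, the left side of (6) is at least $1/K_F(\Delta)$. Take the supremum over $F$ and $\Delta$. ∎

### A.3 Proof of Theorem 2

Let $\kappa\le1$. Fix a partition $B$ and put $d_j=P(B_j)-Q(B_j)$. Let $C$ be a union of cells such that $d_j\ge0$ inside $C$ and $d_j\le0$ outside, and put $d=P(C)-Q(C)$.

We claim that mechanism (2) on $B$ gives no more KL-divergence than mechanism (2) on $(C,C^c)$. We may assume $d>0$ and $k\ge3$.

For positive probability vectors $y,y'$, Taylor's formula gives
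$$D_{\rm KL}(y\|y')=\int_0^1(1-t)\sum_j\frac{(y_j-y'_j)^2}{ty_j+(1-t)y'_j}\,dt.$$
Let $u_j$ and $U$ be the masses of $B_j$ and $C$ under $tP+(1-t)Q$. After cancelling $\kappa^2$, it suffices to show
$$\frac1{k+\kappa}\sum_j\frac{d_j^2}{1+\kappa u_j}\le\frac{d^2}{(1+\kappa U)(1+\kappa-\kappa U)}. \tag{7}$$

*Case $k\ge4$.* The left side is at most $2d^2/(4+\kappa)$, and the right side is at least $d^2/(1+\kappa/2)^2$. For $\kappa\le1$ we have $2(1+\kappa/2)^2\le4+\kappa$.

*Case $k=3$.* One of $C,C^c$ is a single cell. The right side of (7) is unchanged under $U\mapsto1-U$, so let $U$ be the mass of this cell and put $z=\kappa U$. The left side is at most $\frac{d^2}{3+\kappa}\big(\frac1{1+z}+1\big)$. Thus (7) follows from
$$(2+z)(1+\kappa-z)=2+2\kappa-(1-\kappa)z-z^2\le3+\kappa.$$

This proves the claim. With Lemma 8, it gives the formula for $K^*$.

Next, take $(P,Q)=(F,F_\Delta)$ and any step test. Apply threshold selection with $\mathcal X$ equal to its set of thresholds. By (4), this does not lower $\Phi$. Comparing each new threshold with its two neighbors gives, for $j<k$,
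$$P(B_j)\ge\lambda_jQ(B_j),\qquad P(B_{j+1})\le\lambda_jQ(B_{j+1}).$$
So if $d_j<0$ for some $j<k$, then $\lambda_j<1$ and $d_l\le0$ for all $l>j$. We may therefore take $C$ in the claim to be a left half-line. This gives $K_F\le K_F^1$, and (3) gives equality.

Finally, let $\epsilon>\log2$ and $Z=\xi$. Inequality (8) below gives $K_F^1(\Delta)\le(1+o(1))\Delta^2/2$ as $\Delta\to0$, whereas Theorem 6(b) gives $K_F(\Delta)\ge(1+c)\Delta^2/2$. Neither of these facts uses Theorem 2. ∎

### A.4 Proof of Corollary 3

Associate with $F$ an angle function and its largest increment:
$$\varphi_F(x):=\arcsin\big(\tau(2F(x)-1)\big)\in[-\theta,\theta],\qquad d_F(\Delta):=\sup_x[\varphi_F(x)-\varphi_F(x-\Delta)].$$

**Lemma 11.** *For every $\epsilon>0$, if $0\le d\le d_F(\Delta)\le d'$, then*
$$\frac{d^2}2\max\Big\{\frac12,\,e^{-d\tan\theta}\Big\}\le K_F^1(\Delta)\le\frac{d'^2}2e^{d'\tan\theta}.$$

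*Proof.* We have $\frac{1+\kappa F}{2+\kappa}=\frac{1+\sin\varphi_F}2$. Substitute $r=(1+\sin t)/2$ in $\mathrm{kl}(y,y')=\int_{y'}^y\frac{y-r}{r(1-r)}dr$. For $-\theta\le\alpha\le\beta\le\theta$, this gives
$$\mathrm{kl}\Big(\frac{1+\sin\beta}2,\frac{1+\sin\alpha}2\Big)=\iint_{\alpha<t<t'<\beta}\frac{\cos t'}{\cos t}\,dt\,dt'.$$
The integral grows with the interval $[\alpha,\beta]$, and $\log\cos$ is $\tan\theta$-Lipschitz on $[-\theta,\theta]$. These facts give the two exponential bounds.

The two Bernoulli laws have Bhattacharyya coefficient $\cos\frac{\beta-\alpha}2$. By Jensen's inequality, their divergence is at least $-2\log\cos\frac{\beta-\alpha}2\ge(\beta-\alpha)^2/4$. This gives the remaining bound. ∎

For the noise $\sigma\xi/\rho$, the angle function is $\rho x/\sigma$ clipped to $[-\theta,\theta]$. Hence $d_F(\Delta)\le\rho\Delta/\sigma$, and for every $\epsilon$,
$$K_F^1(\Delta)\le\frac{\rho^2\Delta^2}{2\sigma^2}\exp(\rho\Delta\tan\theta/\sigma). \tag{8}$$
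This noise is log-concave, and $K_F=K_F^1$ when $\epsilon\le\log2$. Theorem 1(a) now gives Corollary 3. ∎

### A.5 Proof of Lemma 4

Each probability in (2) is $1/(k+\kappa)$ or $e^\epsilon/(k+\kappa)$, which gives privacy. For $r\in B_j$, the expected response is $(\sum_lv_l+\kappa v_j)/(k+\kappa)$, which decreases with $j$. ∎

### A.6 Proof of Theorem 5

Every reward passes through one $\epsilon$-DP curator, so the policy is $\epsilon$-LDP.

We analyze the algorithm run forever. Fix an optimal arm $a^*$ and $\gamma\in(0,1/2)$. Write $K_a=K_F(\Delta_a)$, and let $W_a^i$ be the value of $W_a$ after the update in stage $i$. Constants may depend on $\gamma$, $\epsilon$ and the instance.

**Step 1: the evidence against $a^*$ stays small.** Condition on everything up to the end of the pilot of stage $i$, and suppose $a^*\notin\mathcal A$. Put $m=m_{a^*}$ and $\beta=\mathbb EM_s(\mu_b+Z)$. Lemma 4 gives $\mathbb EY_l\le\beta$. The new responses are independent and lie in $[1,i^{1/8}]$. By Hoeffding's inequality,
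$$\mathbb E\Lambda_{a^*}\le\beta^m\,\mathbb E(\bar Y+i^{-1/4})^{-m}\le1+i^{m/8}\,\mathbb P\{\bar Y<\beta-i^{-1/4}\}\le1+i^{m/8}e^{-2mi^{1/4}}\le2.$$
If $a^*\in\mathcal A$, then $\Lambda_{a^*}=0$. Hence
$$\mathbb EW_{a^*}^i\le(3/4)^i. \tag{9}$$

**Step 2: most stages are good.** Call stage $i$ *good* if $\mathcal A$ is exactly the set of optimal arms and every suboptimal $a$ satisfies
$$m_a\le(1+\gamma)i/K_a+1,\qquad\log\Lambda_a\ge(1-\gamma)i.$$
We show that stage $i$ is bad with probability $O(e^{-c_1i^{1/4}})$ for some $c_1>0$. Fix a small $\delta>0$. For large $i$, Hoeffding's inequality and a union bound show that each statement below fails with at most this probability, given the preceding ones.

- *The set $\mathcal A$ is the set of optimal arms, and so $b$ is optimal.* Indeed, the mean CTB-S response is strictly increasing in $\mu_a$, and all pilot averages are within $i^{-1/8}/2$ of their means.
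- *All $\hat J_s$ with $s\in\mathcal S_i$ are within $\delta$ of $J_s$.* Here we use that responses lie in $[1,i^{1/8}]$, where $\log$ is 1-Lipschitz. Approximating thresholds from the right by rationals shows that $\max_{s\in\mathcal S_i}J_s(a,b)\uparrow K_a$. So the test chosen for $a$ has $|\hat J_s(a,b)-K_a|\le2\delta$, and $m_a\ge i/(K_a+2\delta)$.
- *The new samples give $m_a^{-1}\log\Lambda_a\ge J_s(a,b)-\delta\ge\hat J_s(a,b)-2\delta$.*

Since $m_a=\lceil i/\hat J_s(a,b)\rceil$ on these events, the stage is good once $\delta$ is small enough. It follows that the index $i_0$ of the last bad stage (zero if there is none) has finite moments of all orders.

**Step 3: there are few stages.** For $i>i_0$ and suboptimal $a$,
$$\log W_a^i\ge\tfrac{1-\gamma}2(i^2-i_0^2)-i\log4 .$$
The right side is less than $i^2$. If stage $i>i_0$ is completed by time $T$, its exploitation lasted at most $T$ rounds, so the right side is at most $\log(T+1)$. Therefore the number $I$ of stages begun by time $T$ satisfies
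$$I\le\sqrt{\frac{2\log(T+1)}{1-\gamma}}+i_0+7. \tag{10}$$

**Step 4: counting the pulls of a suboptimal arm $a$.**

- The pilots use $O(I^{13/8})$ pulls. By (10), their expected number is $o(\log T)$.
- In a good stage, the only other pulls of $a$ are its $m_a$ test pulls. By (10), their expected total is at most
$$\mathbb E\sum_{i\le I}\Big(\frac{(1+\gamma)i}{K_a}+1\Big)\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\log T}{K_a}+O(\sqrt{\log T}).$$
- Every $m_{a'}$ is at most $i^2$, so the tests of a bad stage use at most $2ni^3$ pulls. By Step 2, the expected total is $O(1)$.
- Consider exploitation in a bad stage with $a^*\in\mathcal A$. In $t$ rounds, UCB1 pulls an arm with response gap $\delta'>0$ at most $8\log t/\delta'^2+1+\pi^2/3$ times in expectation [17]. Here this is $O(i^2)$. Badness is determined before exploitation starts, so the expected total is $O(1)$.
- If $a^*\notin\mathcal A$, exploitation lasts at most $W_{a^*}^i$ rounds. By (9), the expected total is at most $3$.

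Add these terms, divide by $\log T$, and let $T\to\infty$ and then $\gamma\to0$. ∎

### A.7 Proof of Theorem 6

**Part (a).** For $x<y$,
$$F(y)-F(x)=\frac{\sin\varphi_F(y)-\sin\varphi_F(x)}{2\tau}\le\frac1\tau\sin\frac{\varphi_F(y)-\varphi_F(x)}2=\mathbb P\Big\{|\xi|\le\frac{\varphi_F(y)-\varphi_F(x)}2\Big\}. \tag{11}$$

Write $d=d_F(\Delta)$. For $t\ge0$, the interval $[-t,t]$ lies in $(t-N\Delta,t]$, where $N=\lfloor2t/\Delta\rfloor+1$. The angle function rises by at most $Nd$ over the latter interval. So (11) gives
$$\mathbb P\{|Z|\le t\}\le\mathbb P\{|\xi|\le d(t/\Delta+1/2)\}.$$
Thus $d(|Z|/\Delta+1/2)$ stochastically dominates $|\xi|$. No norm has been used so far, which is why the same noise is worst for all of them.

Coupling the two variables and taking norms gives $\rho\le d(\sigma/\Delta+1/2)$. By (3) and Lemma 11,
$$K_F(\Delta_a)\ge\frac{\rho^2\Delta_a^2}{2(\sigma+\Delta_a/2)^2}\max\Big\{\frac12,\frac1{\eta_a}\Big\}.$$
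Theorem 5 finishes part (a).

**Part (b).** Rescale so that $\sigma=\rho$. If the statement fails, there are noises $F_m$ of norm at most $\rho$ and gaps $\Delta_m\to0$ with
$$K_{F_m}(\Delta_m)\le(1+o(1))\Delta_m^2/2. \tag{12}$$

*The noises converge to $\xi$.* By (3) and Lemma 11, $d_{F_m}(\Delta_m)\le(1+o(1))\Delta_m$. Hence, for $x<y$,
$$\varphi_{F_m}(y)-\varphi_{F_m}(x)\le(1+o(1))(y-x+\Delta_m).$$
The sequence is tight, so along a subsequence it converges weakly to a law $F$ with $\|Z\|_p\le\rho$. The function $\varphi_F$ is 1-Lipschitz. Thus $F$ is continuous and $F_m\to F$ uniformly.

By (11), $|Z|$ stochastically dominates $|\xi|$. For $p<\infty$, the bound $\|Z\|_p\le\|\xi\|_p$ forces $|Z|$ and $|\xi|$ to have the same law, so $|Z|\le\theta$. For $p=\infty$, the bound gives $|Z|\le\theta$ directly. So the 1-Lipschitz function $\varphi_F$ rises from $-\theta$ to $\theta$ on $[-\theta,\theta]$. It must be the identity there, and $F$ is the law of $\xi$.

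*Two thresholds contradict (12).* Fix $h\in(0,\theta/2)$. On its support, the density of $\xi$ lies between $\cos\theta/(2\tau)$ and $1/(2\tau)$. Cover each of $(-\theta,-\theta+h]$ and $(\theta-h,\theta]$ by $\lceil h/\Delta_m\rceil$ intervals of length $\Delta_m$. By the pigeonhole principle, there are $x_1\le-\theta+h+\Delta_m$ and $x_2\ge\theta-h$ such that
$$F_m(x_l)-F_m(x_l-\Delta_m)\ge(1-o(1))\frac{\Delta_m\cos\theta}{2\tau},\qquad l=1,2.$$

Use these thresholds, with $P=F_m$ and $Q$ its shift by $\Delta_m$. For the outer cells $j=1,3$, put $y_j=1+\kappa P(B_j)$ and $y'_j=1+\kappa Q(B_j)$. All four numbers are at most $1+\kappa h/(2\tau)+o(1)$. Since $\kappa\cos\theta/(2\tau)=\sqrt{1+\kappa}$, both $y_1-y_1'$ and $y_3'-y_3$ are at least $(1-o(1))\sqrt{1+\kappa}\,\Delta_m$.

The scores $(y_1/y_1',\,1,\,y_3/y_3')$ are therefore decreasing. Insert them in $\Phi$ and use $y\log(y/y')-y+y'\ge(y-y')^2/(2\max\{y,y'\})$. This gives
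$$K_{F_m}(\Delta_m)\ge(1-o(1))\,\frac{2(1+\kappa)}{3+\kappa}\cdot\frac1{1+\kappa h/(2\tau)}\cdot\frac{\Delta_m^2}2.$$
For $\epsilon>\log2$ we have $\kappa>1$, and so $2(1+\kappa)>3+\kappa$. For small $h$, this contradicts (12). ∎
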